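# Proper learning of CDNF formulas and decision trees with membership queries needs superpolynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision trees of logarithmic depth can be learned exactly from membership queries in polynomial time, but the known algorithms return a polynomial or a depth-3 formula. Domingo asked whether Sat-$k$ $O(\log n)$-DNF and $O(\log n)$-CDNF can be learned properly. We answer both questions negatively, assuming the randomized Exponential Time Hypothesis. Learning a decision tree of depth $\log n$ by a DNF or CNF of any size takes time $n^{\Omega(\log\log n)}$, and this bound is tight. It holds even if the hypothesis need only have error $2^{-(\log n)^{0.99}}$ under the uniform distribution. Hence decision trees of size $s$ cannot be properly learned with queries in time $\mathrm{poly}(n,s,1/\varepsilon)$, even under the uniform distribution.

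## 1 Introduction

Decision trees are among the main successes of learning with queries. Kushilevitz and Mansour [KM93] identify a tree of depth $O(\log n)$ in polynomial time from membership queries. Their method extends to disjoint and Sat-$k$ DNF formulas of logarithmic width [Kha94, BF+94], and its query complexity has since been reduced [BH19]. With equivalence queries as well, Bshouty [Bsh95] learns every function that has both a small DNF and a small CNF. None of these algorithms returns a tree or a DNF. Domingo [Dom96] combined the two approaches to obtain a depth-3 formula from membership queries alone. He asked whether Sat-$k$ $O(\log n)$-DNF, or $O(\log n)$-CDNF, can be learned *properly* in this model.

For decision trees themselves, proper learning takes quasi-polynomial time by the algorithm of Ehrenfeucht and Haussler [EH89]. Blanc, Lange, Qiao and Tan [BLQT22a] used queries to reach $n^{O(\log\log n)}$ for trees of polynomial size and constant error under the uniform distribution. They asked for a polynomial time algorithm [BLQT22b].

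The known hardness results do not settle these questions. The superpolynomial bound of Koch, Strassle and Tan [KST23a] is for learners without queries. Their results for learners with queries [KST23b, KST24] use specially chosen distributions and do not cover hypotheses of arbitrary polynomial size. Feldman's result [Fel09] concerns general DNF targets.

We show, under the randomized Exponential Time Hypothesis, that learning a depth-$D$ decision tree by a depth-2 formula takes time $D^{\Omega(D)}$. The learner may use membership queries, choose any size and width for its hypothesis, and err on a $2^{-D^{0.99}}$ fraction of the inputs. It follows that both of Domingo's questions have a negative answer, and that depth 3 is optimal for the hypotheses of [Bsh95] and [Dom96]. It also follows that decision trees have no $\mathrm{poly}(n,s,1/\varepsilon)$ time proper learner under the uniform distribution. A simple matching algorithm shows that proper learning of $O(\log n)$-CDNF has complexity $n^{\Theta(\log\log n)}$.

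The difficulty is that a reduction must answer every membership query without knowing a satisfying assignment. Yet, if such an assignment exists, the answers must agree with a shallow tree on *all* inputs. Our approach has three steps.

1. We turn a 3CNF formula with $N$ clauses into tests on sets of *labels*. If the formula is satisfiable, $O(N/\log N)$ labels pass all tests. Otherwise even $N^{1.01}$ labels fail many of them.
2. We let each input variable decide a *match* between two labels. A tree that knows the right labels can see nearly all of them lose a match, whatever the input is. The losers pass almost every test.
3. Further variables elect at most one test, and the target reports whether the losers fail it. This makes the function total without creating short certificates.

Several ingredients come from earlier work. The probabilistically checkable proof in Section 3.1 is a uniform variant of the one in [BK+16]. Packing logarithmically many bits into a label is as in [LMS18]. Creating a gap with codes is in the spirit of [Lin19, KN21], and soundness against lists is studied in [GRS24]. The election in Section 4.1 adapts pointer functions [GPW18], cheat sheets [ABK16] and, most closely, the construction of Balodis et al. [BB+21].

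Section 2 fixes notation and states the results we cite. Section 3 builds the tests, Section 4 proves the lower bound, and Section 5 proves the upper bound. Section 6 lists open problems.

## 2 Preliminaries

Logarithms are in base 2, and $[q]=\{1,\dots,q\}$. The *width* of a term or clause is its number of literals. We write $d(f)$ and $c(f)$ for the least number of terms in a DNF, and of clauses in a CNF, for $f$. A function is a *$k$-CDNF* if it has both a DNF and a CNF of width at most $k$. A DNF is *Sat-$k$* if no assignment satisfies more than $k$ of its terms. A decision tree of depth $D$ is a $D$-CDNF, has a Sat-1 DNF of width $D$, and satisfies $d(f),c(f)\le 2^D$.

A set $S$ of variables is a *certificate* for $x$ if $f$ is constant on the assignments that agree with $x$ on $S$. The *error* of a hypothesis is the fraction of all assignments on which it differs from the target. Learners may be randomized and must succeed with probability at least $2/3$.

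We use the randomized Exponential Time Hypothesis (rETH) in the following form, which is equivalent to the usual one by the sparsification lemma [IPZ01]. *There is $\delta_0>0$ such that no bounded-error randomized algorithm decides the satisfiability of 3CNF formulas with $N$ clauses in time $O(2^{\delta_0N})$.*

Throughout, $\varphi$ is a formula with $N$ clauses of three literals each, and $N$ is sufficiently large. The notation $\tilde O$ hides powers of $\log N$.

For a linear code $C\subseteq\mathbb F^\nu$, the tensor power $C^{\otimes m}$ consists of the tables $[\nu]^m\to\mathbb F$ whose axis-parallel lines all belong to $C$. If $C$ has relative distance at least $\delta$, then $C^{\otimes m}$ has relative distance at least $\delta^m$. We need two known facts. The first is provided by algebraic geometry codes.

**Proposition 1.** [SA+01; see Rub18] *There are a finite field $\mathbb F$ and a constant $\delta>0$ such that, for every $q$, one can construct in polynomial time linear codes $C,C'\subseteq\mathbb F^\nu$ with $\nu=O(q)$ and the following properties. Both have relative distance at least $\delta$. Every word in $\mathbb F^q$ is the prefix of exactly one word of $C$. The coordinatewise product of any two words of $C$ lies in $C'$.*

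**Proposition 2.** [Vid15] *For every $m\ge3$ and $\delta>0$ there is $\alpha>0$ such that the following holds for every linear code $C$ of relative distance at least $\delta$. If a table has relative distance $\eta$ from $C^{\otimes m}$, then its restriction to a random axis-parallel two-dimensional plane lies outside $C^{\otimes2}$ with probability at least $\alpha\eta$.*

## 3 Testing satisfiability with few labels

### 3.1 A proof of linear length

We need a probabilistically checkable proof of length $O(N)$, because a logarithmic overhead would cancel our whole gain. Such proofs were constructed in [BK+16] with a nonuniform verifier. We also need uniformity and evenly spread queries, so we give a construction by the standard methods.

**Lemma 3.** *There are a constant $c_0$ and a nonadaptive polynomial time verifier $V$, with input $\varphi$ and access to a proof of at most $c_0N$ bits, such that:*

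1. *$V$ reads at most $N^{0.01}$ bits, and reads any given bit with probability at most $N^{-0.99}$;*
2. *if $\varphi$ is satisfiable, some proof is always accepted;*
3. *otherwise every proof is accepted with probability at most $1/2$.*

*Proof.* Let $m=600$, $q=\lceil(3N)^{1/m}\rceil$ and $\Omega=[q]^m$. Take $\mathbb F,C,C'$ from Proposition 1. We write $z^{i\to a}$ for the point $z$ with its $i$-th coordinate replaced by $a$.

*Equations.* Place the $3N$ literal occurrences at distinct points of $\Omega$. Let $\sigma$ permute cyclically the occurrences of each variable, and let $\tau$ permute cyclically the occurrences in each clause. Both fix the unused points. Define tables $(P,P')$ to be $(-1,1)$ at a positive literal, $(1,0)$ at a negative literal, and $(0,0)$ elsewhere. Consider the following pointwise equations in unknown tables $\Omega\to\mathbb F$:
$$X\cdot X=X,\qquad X=X\circ\sigma,\qquad Y_1=P\cdot X+P',$$
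$$Y_2=Y_1\circ\tau,\qquad Y_3=Y_2\circ\tau,\qquad Z=Y_1\cdot Y_2,\qquad Z\cdot Y_3=0.$$
They say that $X$ is a consistent Boolean assignment, that $Y_1$ marks its false literals, and that no clause has three false literals. So they are solvable exactly when $\varphi$ is satisfiable.

By König's edge colouring theorem, a permutation of a product $A\times A'$ is a composition of three permutations that change only the $A$, the $A'$ and the $A$ coordinate, respectively. By induction, a permutation of $\Omega$ is a composition of $2m-1$ permutations that each change one fixed coordinate. These can be found in polynomial time. Adding intermediate tables, we may therefore assume that every permutation $\rho$ in the system changes only one coordinate $i$. Then
$$X(\rho(y))=\sum_{a\in[q]}P_a(y)\,X(y^{i\to a}),$$
where the known table $P_a$ indicates that $\rho(y)_i=a$.

We now have $O(1)$ unknown tables and $O(1)$ equations. Each equation has the form $\sum_s U_s\cdot U'_s=0$ with $O(q)$ summands. Each factor is a known table, an unknown table, or a slice $y\mapsto X(y^{i\to a})$ of an unknown table.

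*Encoding.* Every table $U$ on $\Omega$ has a unique extension $\tilde U\in C^{\otimes m}$. The extension of a slice is $z\mapsto\tilde X(z^{i\to a})\,e(z_i)$, where $e\in C$ extends the all-ones word. For each equation, the table $R=\sum_s\tilde U_s\cdot\tilde U'_s$ belongs to $C'^{\otimes m}$, and the equation says that $R$ vanishes on $\Omega$.

This happens if and only if $R=R_1+\dots+R_m$, where each $R_i\in C'^{\otimes m}$ vanishes at all points with $z_i\in[q]$. One direction is immediate. For the other, write $C'=C_0\oplus C_1$, where $C_0$ consists of the words vanishing on $[q]$, and expand $C'^{\otimes m}$ accordingly. Restriction to $\Omega$ kills every component with a factor $C_0$ and is injective on $C_1^{\otimes m}$. So the component of $R$ in $C_1^{\otimes m}$ is zero, and the remaining components can be collected into the tables $R_i$.

The proof consists of the extensions of the unknown tables and of the tables $R_i$ for each equation. It has $O(\nu^m)=O(N)$ bits.

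*Verification.* One round performs all of the following checks.

- (a) Apply the plane test of Proposition 2 to each table.
- (b) For a random $z\in[\nu]^m$ and each equation, check that $\sum_s\tilde U_s(z)\tilde U'_s(z)=\sum_iR_i(z)$.
- (c) For the same $z$, each table $R_i$ and each $a\in[q]$, check that $R_i(z^{i\to a})=0$.

A correct proof always passes. Suppose that $\varphi$ is unsatisfiable. If some table has relative distance more than $q^{-3}$ from its code, then (a) rejects with probability $\Omega(q^{-3})$.

Otherwise replace each table by a nearest codeword. Some identity in (b) or (c) then fails for some $z$, since the system has no solution. By the distance of the tensor codes, it fails for at least a $\delta^m$ fraction of all $z$. Each of the $O(q)$ queries in (b) and (c) is uniform over a table or over a hyperplane. So the probability that some query sees a replaced entry is $O(q\cdot\nu\cdot q^{-3})=o(1)$, and the round rejects the original proof with constant probability.

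Thus $O(q^3)$ rounds give soundness $1/2$. A round reads $O(q^2)$ bits, and reads any given bit with probability $O(q^2/\nu^m)=O(q^2/N)$. Since $q^5=O(N^{1/120})$, item 1 follows. □

### 3.2 Encoding the proof with labels

We set
$$B=\lceil0.06\log N\rceil,\qquad K=2^B,\qquad \ell=\lceil\sqrt{c_0N/B}\,\rceil,\qquad L=12\ell,$$
$$G=\lceil N^{0.15}\rceil,\qquad H=\lceil N^{1.01}\rceil,\qquad M=\lceil N^{1.02}\rceil .$$
Thus $K=\Theta(N^{0.06})$ and $\ell^2=\Theta(N/\log N)$. Let $\Sigma=\{0,1\}^B$. A *message* is an element of $\Sigma^\ell$.

**Proposition 4.** *With probability $1-o(1)$, a uniformly random map $E:\Sigma^\ell\to\Sigma^L$ has the following properties.*

1. *The images of two distinct messages agree in fewer than $L/2$ positions.*
2. *For every $A\subseteq[L]\times\Sigma$ with $|A|\le L\sqrt K$, fewer than $K$ messages $\mu$ have $(p,E(\mu)_p)\in A$ for at least $L/2$ positions $p$.*

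*Proof.* A sum of independent indicators with mean at most $\lambda$ reaches $L/2$ with probability at most $(2e\lambda/L)^{L/2}$. So item 1 fails with probability at most $K^{2\ell}(2e/K)^{6\ell}=o(1)$.

In item 2, a given message has the stated property for a given $A$ with probability at most $(2e/\sqrt K)^{6\ell}\le K^{-2\ell}$. A union bound over $A$ and over sets of $K$ messages gives
$$2^{LK}K^{\ell K}K^{-2\ell K}=(2^{12}/K)^{\ell K}=o(1).\qquad\square$$

Fix such a map. We use $13\ell$ *blocks*: a *column* for each $j\in[\ell]$ and a *row* for each $i\in[L]$. A *label* is a triple $(\beta,p,a)$, where $\beta$ is a block, $p\in[L]$ and $a\in\Sigma$. A set $\Lambda$ of labels *supports* the message $\mu$ in block $\beta$ if $(\beta,p,E(\mu)_p)\in\Lambda$ for at least $L/2$ positions $p$.

Pad a proof $\pi$ for $V$ to $\ell^2B$ bits and cut it into messages $\pi_1,\dots,\pi_\ell$. The *honest message* of column $j$ is $\pi_j$. The honest message of row $i$ is $(E(\pi_1)_i,\dots,E(\pi_\ell)_i)$.

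**Definition 5.** A *random test* consists of $t=\lceil\log N\rceil$ random rows and $r=2tB$ random runs of $V$, all independent. Its *scope* consists of these rows and of the columns from which the runs read. A set $\Lambda$ *passes* the test if one can choose a supported message $\mu_\beta$ in every block $\beta$ of the scope so that:

1. for each row $i$ and column $j$ in the scope, the $j$-th symbol of $\mu_{\mathrm{row}\,i}$ equals $E(\mu_{\mathrm{column}\,j})_i$;
2. all $r$ runs accept when the column messages are used as the corresponding pieces of the proof.

Passing depends only on the labels in the scope, and is preserved when labels are added. If $V$ always accepts $\pi$, then any set that supports the honest messages throughout the scope passes.

A scope has $\tilde O(N^{0.01})$ blocks. It contains a given row with probability at most $t/L$, and a given column with probability at most $r\ell BN^{-0.99}$. Both probabilities are $\tilde O(N^{-0.49})$.

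**Lemma 6.** *If $\varphi$ is unsatisfiable and $|\Lambda|\le H$, then $\Lambda$ passes a random test with probability $o(1)$, uniformly in $\Lambda$.*

*Proof.* Call a block *heavy* if it has more than $L\sqrt K$ labels in $\Lambda$, and *light* otherwise. There are at most $H/(L\sqrt K)=\tilde O(N^{0.48})$ heavy blocks. So the scope contains one with probability $\tilde O(N^{-0.01})$. By Proposition 4, a light block has fewer than $K$ supported messages.

Say that the chosen rows *separate* if, in every light column, the encodings of any two supported messages differ at the index of some chosen row. By Proposition 4, this fails with probability at most $\ell K^22^{-t}=o(1)$.

Fix rows that are light and separate. There are at most $K^t$ ways to choose supported messages in them. For each choice, each light column has at most one supported message that satisfies condition 1 with all these rows. Form a proof from these messages, using zeros in the heavy columns and in the columns that have none.

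The runs of $V$ are independent of the rows. So the probability that all of them accept one of these proofs is at most $K^t2^{-r}=2^{-tB}$. If the scope has no heavy block and $\Lambda$ passes, then the column messages used agree with the proof formed from the row messages used. In that case all runs accept this proof. Adding the three probabilities proves the lemma. □

Now partition the blocks at random into $G$ *groups* whose sizes differ by at most one. A test is *scattered* if the blocks of its scope lie in different groups. Draw $M$ independent random tests $T_1,\dots,T_M$.

**Lemma 7.** *With probability $1-o(1)$:*

1. *each block lies in the scope of $\tilde O(N^{0.53})$ of the tests;*
2. *if $\varphi$ is unsatisfiable, every set of at most $H$ labels fails more than $H$ scattered tests $T_j$.*

*Proof.* Item 1 follows from the Chernoff bound and a union bound over the blocks, since $M\cdot\tilde O(N^{-0.49})=\tilde O(N^{0.53})$.

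Any fixed test is scattered with probability $1-\tilde O(N^{0.02})/G$ over the partition. By Markov's inequality, with probability $1-o(1)$ the partition makes a random test scattered with probability at least $0.9$. Fix such a partition.

By Lemma 6, for each $\Lambda$ with $|\Lambda|\le H$, a random test is both scattered and failed by $\Lambda$ with probability at least $1/2$. By Hoeffding's inequality, at least $M/4>H$ of the tests are of this kind, except with probability $e^{-M/8}$. There are fewer than $N^2$ labels, hence at most $N^{2H}$ sets $\Lambda$. Finally, $N^{2H}e^{-M/8}=o(1)$. □

In the next two subsections we assume that the conclusions of Proposition 4 and Lemma 7 hold.

## 4 Learning decision trees with depth-2 hypotheses

### 4.1 Electing a test

We regard the indices $j\in[M]$ as *candidates*. Let $w=\lceil N^{0.7}\rceil$, and divide the candidates into $w$ *teams* of size $O(N^{0.32})$. The *election variables* encode the following data.

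- Each team has $w$ *switches* and each candidate has one *flag*. Every switch and flag is the conjunction of its own $\lceil2\log N\rceil$ variables.
- Each candidate has one *pointer* per team, which either names a switch of that team or is blank. A pointer is written with its own $\lceil\log(w+1)\rceil$ variables. Unused codes mean blank.

There are $\tilde O(N^{1.72})$ election variables. An assignment is *quiet* if all switches and flags are 0. A random assignment is quiet with probability at least $1-(w^2+M)/N^2=1-o(1)$.

**Definition 8.** Candidate $j$ is *elected* if:

1. its flag is 1 and all switches of its own team are 0;
2. at most $H/w+1$ of its pointers are blank;
3. every switch named by one of its pointers is 1;
4. in every team for which its pointer is blank, all members other than $j$ have flag 0.

**Lemma 9.**

1. *Given two distinct candidates, one can identify one of them that is not elected by reading $O(\log N)$ variables.*
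2. *Whether a given candidate is elected can be decided by reading $\tilde O(N^{0.7})$ variables.*
3. *Let $x$ be quiet and let $S$ be a set of at most $H$ variables. For all but at most $H$ candidates $j$, one can make $j$ elected by changing $\tilde O(N^{0.7})$ election variables outside $S$.*

*Proof.* For item 1, let the candidates be $j$ and $j'$, and read the pointer of $j$ for the team of $j'$. If it names a switch, read that switch. The value 1 excludes $j'$ by condition 1, and the value 0 excludes $j$ by condition 3. If the pointer is blank, read the flag of $j'$. The value 0 excludes $j'$ by condition 1, and the value 1 excludes $j$ by condition 4.

For item 2, conditions 1 to 3 need $\tilde O(w)$ variables. If they hold, condition 4 involves $(H/w+1)\cdot O(N^{0.32})=O(N^{0.63})$ flags.

For item 3, take any $j$ whose flag and pointers have no variable in $S$. This excludes at most $H$ candidates. Call a team *blocked* if each of its switches has a variable in $S$. At most $H/w$ teams are blocked.

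Set the flag of $j$ to 1. Make its pointers blank for the blocked teams and for its own team. In every other team, choose a switch with no variable in $S$, set it to 1, and let the pointer of $j$ name it. All other switches and flags remain 0, so $j$ is elected. □

### 4.2 The target function

For every unordered pair of labels $(\beta,p,a)$ and $(\beta',p,a')$ with the same position, where $\beta\ne\beta'$ belong to the same group, we introduce a *match variable*. Its value says which of the two labels loses the match. Let $\Lambda(x)$ be the set of labels that lose at least one match under the assignment $x$.

A group has $\tilde O(N^{0.35})$ blocks. So the labels of one block take part in $LK^2\cdot\tilde O(N^{0.35})=\tilde O(N^{0.97})$ matches. The labels in a scope take part in $\tilde O(N^{0.98})$ matches, and there are $\tilde O(N^{1.47})$ match variables in all.

The target is the function of the match and election variables defined by
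$$f(x)=0\iff\text{some candidate } j \text{ is elected and } \Lambda(x)\text{ fails }T_j .$$
Put $D=200\ell^2=\Theta(N/\log N)$. Then $f$ has fewer than $D^2$ variables, and $H\ge D^{1.01}$.

The table of $E$ has size $2^{\tilde O(N^{0.5})}$. A test can be decided by trying all $2^{\tilde O(N^{0.51})}$ choices of messages in its scope. Thus $f$ can be constructed, and evaluated at any assignment, in time $2^{o(N)}$.

```
tree for f, given a proof π that V always accepts
  for each group and each position p do
    hold a knockout among the honest labels of the group at position p
  J := the candidates whose scope contains an exceptional block
  if J is empty then return 1
  while |J| > 1 do
    compare two members of J and remove one that is not elected
  let j be the remaining member of J
  if j is elected and Λ(x) fails T_j then return 0 else return 1
```

**Fig. 1.** The decision tree for a satisfiable formula.

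**Lemma 10.** *If $\varphi$ is satisfiable, then $f$ has a decision tree of depth less than $D$.*

*Proof.* Fix a proof that $V$ always accepts, and let $\mu_\beta$ be the honest message of block $\beta$. Call the labels $(\beta,p,E(\mu_\beta)_p)$ *honest*. The tree is shown in Figure 1.

A knockout repeatedly reads the match variable of two remaining labels and removes the loser, until one label survives. The knockouts read at most $13\ell\cdot L=156\ell^2$ variables in total. Every removed label belongs to $\Lambda(x)$.

Call a block *exceptional* if more than $L/2$ of its honest labels survive. A group has exactly $L$ survivors, so it has at most one exceptional block. In every other block, $\Lambda(x)$ supports the honest message. Hence $\Lambda(x)$ passes $T_j$ for every $j\notin J$, and only members of $J$ can make $f(x)=0$. The loop removes only candidates that are not elected, so the tree computes $f$.

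By Lemma 7, initially $|J|\le G\cdot\tilde O(N^{0.53})=\tilde O(N^{0.68})$. By Lemma 9, the loop and the check that $j$ is elected read $\tilde O(N^{0.7})$ variables. To decide $T_j$, the tree reads the $\tilde O(N^{0.98})$ matches of the labels in its scope. The depth is therefore at most $156\ell^2+o(\ell^2)<D$. □

**Lemma 11.** *Suppose that $\varphi$ is unsatisfiable. Let $x$ be quiet and let $S$ be a set of at most $H$ variables. Then $f(x)=1$, and there is an assignment $x'$ with $f(x')=0$ that agrees with $x$ on $S$ and differs from $x$ in $\tilde O(N^{0.98})$ variables.*

*Proof.* Nobody is elected under $x$, so $f(x)=1$. Let $\Lambda$ be the set of losers, under $x$, of the matches whose variables are in $S$. Then $|\Lambda|\le H$. By Lemma 7, $\Lambda$ fails more than $H$ scattered tests. By Lemma 9, for one of these tests $T_j$ we can make $j$ elected by changing $\tilde O(N^{0.7})$ election variables outside $S$. Make these changes.

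Next, take each match outside $S$ that involves a label in the scope of $T_j$, and let that label win. There is no conflict, because $T_j$ is scattered and so no match involves two such labels. This changes $\tilde O(N^{0.98})$ variables. Call the result $x'$.

A label in the scope can now lose only through a variable in $S$. So, within the scope, $\Lambda(x')$ is contained in $\Lambda$. Hence $\Lambda(x')$ fails $T_j$, and $f(x')=0$. □

**Lemma 12.** *If $\varphi$ is unsatisfiable, every DNF with at most $2^{H-2}$ terms has error at least $2^{-\tilde O(N^{0.98})}$ with respect to $f$.*

*Proof.* Let $h$ be such a DNF. We may assume that its error is below $1/4$. Its terms of width more than $H$ cover at most a quarter of all assignments. A $1-o(1)$ fraction of the assignments are quiet, and $f$ is 1 on them. So at least a quarter of all assignments are quiet and satisfy a term of $h$ of width at most $H$.

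For each such $x$, apply Lemma 11 with $S$ the set of variables of that term. The resulting $x'$ has $h(x')=1$ and $f(x')=0$, and lies within Hamming distance $R=\tilde O(N^{0.98})$ of $x$. A ball of radius $R$ has at most $D^{2R}$ points, so each $x'$ arises from at most that many $x$. The error is therefore at least $D^{-2R}/4$. □

### 4.3 The lower bound

**Theorem 13.** *Assume rETH. There is a constant $c>0$ such that no algorithm does the following for all sufficiently large $D$: given membership queries to a decision tree of depth $D$ on $n$ variables, it runs in time $D^{cD}$ and, with probability at least $2/3$, outputs a DNF or CNF with error at most $2^{-D^{0.99}}$. This holds both for $n=D^2$ and for $n=2^D$.*

*Proof.* Suppose that such a learner exists, and put $\varepsilon=2^{-D^{0.99}}$. Given $\varphi$, construct $f$. The random choices satisfy Proposition 4 and Lemma 7 with probability $1-o(1)$. Let $F=f\oplus x_0$ for a new variable $x_0$, and add irrelevant variables until there are $n$.

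Run the learner on $F$ for $D^{cD}$ steps, and reject unless it returns a DNF or CNF $h$. Then use $O(1/\varepsilon)$ random assignments to distinguish error at most $\varepsilon$ from error at least $4\varepsilon$, with failure probability $0.01$. Accept in the first case.

If $\varphi$ is satisfiable, then $F$ has depth at most $D$ by Lemma 10. We accept with probability at least $2/3-0.01-o(1)$.

Suppose that $\varphi$ is unsatisfiable and that $h$ has error $\eta$. If $h$ is a DNF, set $x_0=0$. If it is a CNF, set $x_0=1$ and negate it. For some setting of the irrelevant variables, the result is a DNF with error at most $2\eta$ with respect to $f$. It has at most $D^{cD}\le2^{H-2}$ terms. By Lemma 12, $\eta\ge2^{-\tilde O(N^{0.98})}>4\varepsilon$. We accept with probability at most $0.01+o(1)$.

The values $n$ and $1/\varepsilon$, and the cost of evaluating $F$, are all $2^{o(N)}$. Since $D\log D=O(N)$, the total time is $2^{O(cN)+o(N)}$, with an absolute constant in the first term. For small enough $c$ this contradicts rETH. □

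**Corollary 14.** *Assume rETH and let $k\ge1$. Neither Sat-$k$ $O(\log n)$-DNF nor $O(\log n)$-CDNF is properly exactly learnable from membership queries in time polynomial in $n$, $d(f)$ and $c(f)$. This remains true if the learner may output any DNF or CNF, and may ask equivalence queries with such formulas.*

*Proof.* Take $n=2^D$. Both classes contain the trees of depth $D$, for which $d(f),c(f)\le n$. A polynomial time learner would use time $2^{O(D)}$ on them, contradicting Theorem 13.

Equivalence queries are simulated as in [Ang88]. Compare the hypothesis with the target on $O(D/\varepsilon)$ random assignments, where $\varepsilon=2^{-D^{0.99}}$. Return a counterexample if one is found, and otherwise output the hypothesis. By a union bound over the $2^{O(D)}$ queries, a hypothesis of error more than $\varepsilon$ is accepted with probability $2^{-\Omega(D)}$. This loss does not affect the proof of Theorem 13. □

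Depth 3 is therefore the least possible depth for the hypotheses in Theorem 9 of [Dom96] and in the CDNF algorithm of [Bsh95].

**Corollary 15.** *Assume rETH. Decision trees of size $s$ cannot be learned with membership queries under the uniform distribution in time $\mathrm{poly}(n,1/\varepsilon)\cdot s^{o(\log\log s)}$ if the hypothesis must be a decision tree, of any size.*

*Proof.* A tree can be rewritten as a DNF in polynomial time. Apply Theorem 13 with $s=2^D$, $n=D^2$ and $\varepsilon=2^{-D^{0.99}}$. □

## 5 Learning $O(\log n)$-CDNF formulas properly

The matching upper bound is a bounded search over sensitive variables. A set $Z\subseteq\{0,1\}^n$ is *$(n,k)$-universal* if it meets every subcube that fixes at most $k$ variables. Such a set, of size $2^{O(k)}\log n$, can be constructed in time $2^{O(k)}\mathrm{poly}(n)$ [NSS95].

**Theorem 16.** *Given membership queries to a $k$-CDNF $f$, a deterministic algorithm finds a DNF and a CNF of width at most $k$ for $f$ in time $k^{O(k)}\mathrm{poly}(n)$. Hence, under rETH, proper exact learning of $O(\log n)$-CDNF from membership queries has time complexity $n^{\Theta(\log\log n)}$.*

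*Proof.* Query $f$ on an $(n,2k)$-universal set $Z$. A set $S$ with $|S|\le k$ is a certificate for $x$ if and only if no $z\in Z$ with $f(z)\ne f(x)$ agrees with $x$ on $S$. Indeed, suppose that some $y$ agrees with $x$ on $S$ and $f(y)\ne f(x)$. Then $y$ has a certificate $S'$ of size at most $k$, and some point of $Z$ agrees with $y$ on $S\cup S'$.

For each $x\in Z$, search as follows, starting from $S=\emptyset$. If $S$ is a certificate for $x$, record it. Otherwise, if $|S|<k$, take a point $z$ as above. Move $z$ towards $x$ one bit at a time, for as long as some such move preserves $f(z)$. Every bit in which $z$ still differs from $x$ is then sensitive at $z$. These bits belong to every certificate for $z$, so there are at most $k$ of them. Branch on adding each of them to $S$.

Every certificate for $x$ contains one of the branching bits. So the search records a subset of each certificate for $x$ of size at most $k$. Each term of a width-$k$ DNF for $f$ is satisfied by some $x\in Z$, and therefore implies a recorded term. Thus the recorded certificates of value 1 form a DNF for $f$. Dually, those of value 0 give a CNF.

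Each search has at most $(k+1)k^k$ nodes, which gives the running time. The lower bound is Theorem 13. □

Some complexity assumption is necessary here. By the same argument, two $k$-CDNFs that agree on $Z$ are equal. If $\mathrm P=\mathrm{NP}$, one could find a smallest equivalent pair of width-$k$ formulas consistent with the answers on $Z$. This would learn $O(\log n)$-CDNF properly in time polynomial in $n$, $d(f)$ and $c(f)$.

## 6 Conclusions

Under rETH, a decision tree of logarithmic depth can be identified in polynomial time, but writing it as a DNF takes time $n^{\Theta(\log\log n)}$. For the monotone part of Domingo's programme, the obstacle is equivalence testing, which was recently shown to need superpolynomial time under ETH [KKW26]. For the trees considered here, equivalence testing is easy and the whole cost comes from the representation.

Our error parameter is $s^{-o(1)}$, but it is not constant. It remains open whether decision trees can be properly learned under the uniform distribution in polynomial time for each fixed $\varepsilon$. We also do not know whether time $n^{O(\log\log n)}$ suffices for Sat-$k$ $O(\log n)$-DNF when the hypothesis must itself be Sat-$k$.
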